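# The Competitive Ratio of Thompson Sampling Tree Search Is 1 + √2

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling tree search expands a leaf with its posterior probability of lying on the optimal branch. We ask how much this rule loses against the Bayes-optimal planner with the same prior and budget. For priors with independent subtrees, we prove that it spends, in expectation, at most $1+\sqrt2$ times as many iterations under wrong root actions, on every tree and at every budget. The constant is sharp, so the factor 2 recently established for bandits fails on trees. We also show that the forward sampling procedure proposed for implementing the rule samples from a different distribution and has no finite competitive ratio. On a Gaussian tree with $D\ge2$ branching levels, its regret is almost surely polynomial, with an exponent that we compute, and its Bayesian regret is $T^{1-1/D+o(1)}$. Passing one sampled number down the tree restores the guarantee.

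## 1. Introduction

An online planner can inspect only a small part of its search tree before it must act. Given a prior over trees, the best use of its budget is well defined, but computing it means solving a decision process over partially explored trees (Russell & Wefald, 1991; Hay et al., 2012).

Greshler et al. (2024) proposed a simple substitute based on Thompson sampling (TS): expand each leaf with the posterior probability that the optimal branch passes through it. They bound the Bayesian regret after $T$ iterations by
$$HR_{\max}\sqrt{\tfrac12|\mathcal Z|\,\mathcal H(z^*)\,T},\tag{1}$$
where $H$ is the depth, $R_{\max}$ bounds the rewards, $\mathcal Z$ is the set of all edges, and $\mathcal H(z^*)$ is the entropy of the optimal branch. This improves on the trivial bound $2HR_{\max}T$ only when $T>|\mathcal Z|\mathcal H(z^*)/8$. It therefore says little about budgets much smaller than the tree.

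We ask a different question: *at a given budget, how much better could any planner do?* For bandits with independent arms, Sellke & Valiant (2026) proved that TS makes at most twice the expected mistakes of the best policy. A planner, however, also chooses where to look inside each root action. TS looks where the optimum is likely to be, which need not be where the root decision is easiest to settle.

Our first contribution determines the cost of this choice. It raises the competitive ratio from $2$ to exactly $1+\sqrt2$, with no dependence on the depth, the branching factor or the prior. The main tool is a sharp exchange inequality for decision trees.

Our second contribution concerns implementation. Greshler et al. descend the tree by drawing fresh values at every level, and their Proposition 1 asserts that this realizes TS. We show that it does not, and that the difference can turn logarithmic regret into polynomial regret. We then give an exact sampler that uses the same stored distributions.

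## 2. Competitive Bayesian Tree Search

### 2.1 Formulation

Consider a finite tree of depth $H$ whose edges $z\in\mathcal Z$ are state-action pairs. The number of actions may vary between states. A *corridor* is a path of states with one action each.

Selecting an edge $z$ reveals an observation $O_z$. It contains the reward $r(z)$ and possibly more, such as features of the next state. The optimal branch maximizes the total reward, with ties going to the lexicographically first branch. Its first action is $A^*$. We write $Q(s,a)$ for the best return starting with $(s,a)$, and $V(s)=\max_aQ(s,a)$.

We assume a **branching prior**:
$$P\big((O_z)_{z\in\mathcal Z}\big)=\prod_{z}P\big(O_z\mid O_y,\ y\text{ a strict ancestor of }z\big).$$
Independent rewards are a special case.

Let $\mathcal F_t$ be the history before iteration $t$. The *frontier* $\mathcal Z_t$ consists of the unrevealed edges whose ancestors are all revealed, together with the revealed terminal edges. Every branch meets it exactly once, and the optimal branch meets it at $z_t^*$.

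Under a branching prior, the subtrees starting at different frontier edges are independent given $\mathcal F_t$. This is the independence assumption of Greshler et al., imposed on whole subtrees rather than only on their values.

A *planner* selects $z_t\in\mathcal Z_t$ at each iteration. TS is the planner with
$$P(z_t=z\mid\mathcal F_t)=P(z_t^*=z\mid\mathcal F_t).\tag{2}$$
If $A_t$ is the root action leading to $z_t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[Q(s_0,A^*)-Q(s_0,A_t)\big].$$

We call the selection of an edge of depth $d$ a **$k$-mistake** if its first $\min(d,k)$ actions are not those of the optimal branch. A 1-mistake is an iteration with $A_t\ne A^*$, and an $H$-mistake is any selection off the optimal branch.

Let $\mathrm{TS}_k(T)$ be the expected number of $k$-mistakes of TS in $T$ iterations. Let $\mathrm{OPT}_k(T)$ be the minimum over all planners, which may know the prior, $k$ and $T$.

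### 2.2 The Competitive Ratio

**Theorem 1.** *For every branching prior, every $k$ and every budget $T$,*
$$\mathrm{TS}_k(T)\le(1+\sqrt2)\,\mathrm{OPT}_k(T).$$
*For each fixed $k$, no smaller constant holds over all trees and budgets, even with independent rewards and at most two actions per state. If $k=H$, or if $T=\infty$, the best constant is $2$.*

One planner thus competes at all budgets and all depths $k$ simultaneously. The guarantee also tolerates inexact sampling: if each selection probability is within a factor $\lambda$ of (2), the ratio is at most $\lambda^2(1+\sqrt2)$.

The upper bounds are proved in Appendix A. The following example gives the main lower bound.

**Example 1.** Fix $w,\varepsilon\in(0,1)$, let $H=T+1$, and put $m=\lceil wT\rceil$. Root action $a$ leads to a corridor with known return $1$. Root action $b$ leads to a state with two corridors, whose rewards are independent:

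- The *near* corridor pays $2$ on its $m$-th edge with probability $1-\varepsilon$, and otherwise pays nothing.
- The *far* corridor pays $2+\varepsilon$ on its last edge with probability $1-w$, and otherwise pays nothing.

The far reward is out of reach. Until the near reward is revealed, TS selects the near corridor with probability at most $w(1-\varepsilon)$ per iteration. So with probability $1-o(1)$ as $T\to\infty$, it learns nothing. Since $P(A^*=a)=\varepsilon w$,
$$\mathrm{TS}_1(T)\ge(1-o(1))\,2\varepsilon w(1-\varepsilon w)\,T.$$

Another planner goes straight to the near reward. It then stays under $b$ if that reward is $2$, and moves to $a$ otherwise. Its expected number of mistakes is
$$(m+1)\varepsilon w+(T-m-1)\varepsilon(1-w)=\varepsilon\big(w^2+(1-w)^2+o(1)\big)T.$$
Letting $T\to\infty$ and then $\varepsilon\to0$ gives the ratio $2w/(w^2+(1-w)^2)$. At $w=1/\sqrt2$ this equals $1+\sqrt2$. For general $k$, prepend a corridor of length $k-1$.

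Either corridor could certify $b$, and TS divides its effort between them although only one can answer in time. This situation requires two frontier edges under the same root action, so it has no bandit analogue.

**Corollary 1.** *Assume a branching prior and an almost surely unique optimal root action.*

*(a) If every suboptimal root action has its gap in $[\Delta,\kappa\Delta]$, then the Bayesian regret of TS is at most $(1+\sqrt2)\kappa$ times that of any planner.*

*(b) Suppose some planner stops after $\bar T$ iterations in expectation and names $A^*$ with error probability $\delta$. If $|r|\le R_{\max}$, then TS satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le2(1+\sqrt2)HR_{\max}(\bar T+\delta T).$$
*Moreover, after $T$ iterations of TS, the most probable root action is wrong with probability at most $(1+\sqrt2)(\bar T/T+\delta)$.*

In contrast to (1), part (b) depends on the difficulty of the root decision and not on the number of edges. The linear dependence on $\kappa$ in part (a) is necessary.

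**Example 2.** Let $H=1$ and $T=\infty$. Action $a$ pays $0$. Action $b$ pays $\kappa\ge1$ with probability $\varepsilon$, and $-1$ otherwise. TS selects $a$ an expected $(1-\varepsilon)/\varepsilon$ times before trying $b$, so its Bayesian regret is $(1+\kappa)(1-\varepsilon)$. Trying $b$ first gives $1-\varepsilon$.

### 2.3 Forward Sampling Is Not Thompson Sampling

Algorithm 1 of Greshler et al. maintains the posterior of each $Q(s,a)$ by *max-backup*. It selects an edge by *forward sampling*: at each state it draws a fresh value for every action and follows the largest. We assume throughout that the stored posteriors are exact.

Forward sampling follows $(s,a)$ with the probability that $a$ is best at $s$. Rule (2) requires this probability *conditioned on $s$ lying on the optimal branch*. The proof of their Proposition 1 equates the two, but the conditioning changes the law of the values below $s$.

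**Example 3.** Let $H\ge2$. Root action $a$ has known return $1$. Root action $b$ begins a path of $H$ edges, the last of which pays $2$ with probability $\varepsilon$ and $0$ otherwise. Each intermediate state of this path has a side action with known return $1/2$.

TS never selects a side action. Forward sampling stays on the path with probability $\varepsilon$ at each level, so it reveals the last edge with probability at most $\varepsilon^H$ per iteration.

Take $\varepsilon=(2T)^{-1/H}$. With probability at least $1/2$ that edge is never revealed, so forward sampling makes at least $\varepsilon(1-\varepsilon)T=\Omega(T^{1-1/H})$ expected root mistakes. Meanwhile $\mathrm{OPT}_1(T)\le H$. Thus forward sampling has no finite competitive ratio, and for $H\ge3$ it violates (1) at large $T$.

One might hope to repair this by pruning actions whose values are known. We next show that the failure persists with Gaussian posteriors, where no value is ever known, and that it occurs on almost every tree.

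**The Gaussian tree.** Take a tree of depth $D\ge2$ with zero rewards and at least two actions per state. Attach to each of its leaves $z$ an infinite corridor whose $j$-th edge has an independent $\mathcal N(0,\frac1{j(j+1)})$ reward. The corridor's return $\theta_z$ is standard normal, and after $j$ expansions its posterior is normal with variance $1/(j+1)$.

This is equivalent to observing a leaf mean through unit Gaussian noise. For a given budget, the corridors can be made finite by moving all unreachable rewards to one last edge.

For a node $s$ of the depth-$D$ tree, let $V_s$ be the largest $\theta_z$ below it, and let $c^*$ be its best child. Heights are measured in this tree. For $x\ge V_s$, define
$$J_s(x)=\begin{cases}\displaystyle\min_{c\ne c^*}\frac{(x-V_c)^2}{(V_s-V_c)^2}&\text{if $s$ has height }1,\\[2ex]\displaystyle\min\Big\{J_{c^*}(x),\ \min_{c\ne c^*}\frac{J_c(x)}{1+J_c(V_s)}\Big\}&\text{if $s$ has height at least }2,\end{cases}\tag{3}$$
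where $c$ ranges over the children of $s$.

**Theorem 2.** *On the Gaussian tree, TS has $\mathrm{Regret}(T)=O(\log T)$ almost surely. Forward sampling satisfies, almost surely,*
$$\lim_{T\to\infty}\frac{\log\mathrm{Regret}(T)}{\log T}=\max_{c\ne c^*}\frac1{1+J_c(V_{s_0})}\in\Big(0,\,1-\frac1D\Big],$$
*where $c$ ranges over the children of the root. Its Bayesian regret is $T^{1-1/D+o(1)}$.*

For instance, take a binary tree with $D=2$ in which the returns under the wrong action are $\Delta$ and $2\Delta$ below the optimum. The regret is then $T^{1/5+o(1)}$.

The mechanism is as follows. The root returns to the wrong action because a poorly explored corridor there might be very good. The fresh draw one level down nearly always sends the visit to the local favorite instead, so the doubt that prompted the visit remains.

### 2.4 Practical Exact Sampling

The remedy is to draw the optimal value once and condition on it during the descent. We state the procedure for discrete posteriors, with all probabilities conditioned on $\mathcal F_t$.

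**Conditioned forward sampling.**

1. Draw $x$ from the posterior of $V(s_0)$, and set $s:=s_0$.
2. Choose an action $a$ with probability proportional to
$$P(Q(s,a)=x)\prod_{a'<a}P(Q(s,a')<x)\prod_{a'>a}P(Q(s,a')\le x).$$
3. If $(s,a)\in\mathcal Z_t$, select it. Otherwise set $x:=x-r(s,a)$, move to the next state, and return to step 2.

**Proposition 1.** *Under a discrete branching prior, this procedure samples from (2).*

It needs $O(H|A|)$ evaluations of distributions that max-backup already stores, where $|A|$ is the largest number of actions. The backup itself is unchanged.

## 3. Related Work

Choosing which computation to perform is the metalevel decision problem (Russell & Wefald, 1991; Hay et al., 2012). Tesauro et al. (2010) backed up distributions of maxima in tree search. The rule (2), the regret definition and forward sampling are from Greshler et al. (2024), whose bound adapts Russo & Van Roy (2016).

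Closest to Theorem 1 is the work of Sellke & Valiant (2026), who proved the factor 2 for independent arms conjectured by Guha & Munagala (2014). Like theirs, our proof compares Bellman recursions through a one-step estimate. A bandit is a tree with one corridor per arm, where 1-mistakes and $H$-mistakes coincide, so our case $k=H$ is a mild extension of their theorem. What is new is the estimate when several frontier edges share a root action, together with the matching example.

Exchanging unread coordinates with an independent copy is a device from O'Donnell et al. (2005). Blanc et al. (2021) use their inequality to compare influence-based querying with optimal strategies.

Coquelin & Munos (2007) showed that UCT can have very long transients, and Phan et al. (2019) showed that approximate inference can ruin TS. The failure in Theorem 2 is permanent and occurs with exact posteriors. The exponent $1-1/D$ also appears in a lower bound of Hou (2024) for a class of distributed policies in adversarial multi-stage problems.

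The almost sure logarithmic regret of ordinary TS is known (Fan & Glynn, 2022), and we include it for comparison. Our Bayesian upper bound in Theorem 2 follows the approach of Russo & Van Roy (2014). Drawing a maximum and then locating it top-down is the idea behind A\* sampling (Maddison et al., 2014).

## 4. Discussion

With independent subtrees and correct posteriors, exact metareasoning can reduce the mistakes of TS by a factor of at most $1+\sqrt2$. This conclusion requires the sampled branch to be consistent across levels.

Some independence is necessary. Suppose that one of $n$ root actions, chosen uniformly, pays $1$ and the rest pay $0$, and that an extra action has a negative reward encoding the winner. TS makes $(n-1)/2$ expected mistakes, while one suffices. This is the revealing-action example of Russo & Van Roy (2018).

Our results are theoretical. We have not tested whether conditioned forward sampling improves performance with learned, approximate posteriors.

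## A. Proofs

### A.1 An Exchange Inequality

Let $W_1,\dots,W_N$ be independent. Each $W_i$ determines a *key* $X_i$ in a totally ordered set, and different $X_i$ have disjoint ranges. Each index has a fixed *label* $\ell_i$. For a key $x$ in the range of $X_i$, write $\ell(x)=\ell_i$. Put
$$M=\max_iX_i,\qquad I=\arg\max_iX_i,\qquad L=\ell_I.$$
Define $M',I',L'$ in the same way from an independent copy $W'$.

A deterministic decision tree adaptively reads a nonempty set $S$ of coordinates of $W$ and outputs a label $\hat L$. Define the event
$$C=\{I'\in S,\ L'\ne L\}\cup\{I'\notin S,\ \hat L\ne L\}.$$

**Lemma 1.** *The following hold.*

1. $P(L\ne L')\le(1+\sqrt2)P(C)$.
2. $P(L\ne L')\le2P(C)+2P(\hat L\ne L)$.
3. *If the labels are distinct, then* $P(L\ne L')\le2P(C)$.

*Proof.* Let $E=\{L\ne L',\ M'>M\}$. Different labels imply different keys, so symmetry gives $P(L\ne L')=2P(E)$.

Condition on $S$, $W_S$ and $W'_S$, and write $P_0$ for the conditional law. If $S$ contains every index, then $E\subseteq C$ and there is nothing to prove.

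Otherwise, note that for each fixed set $S_0$, the event $\{S=S_0\}$ is determined by $W_{S_0}$. Hence the largest keys $U$ and $U'$ of $W$ and $W'$ outside $S$ are i.i.d. under $P_0$. The output $a=\hat L$ is fixed, as are the largest keys $x$ of $W_S$ and $y$ of $W'_S$. With $b=\ell(y)$,
$$C=\{U'<y,\ \ell(x\vee U)\ne b\}\cup\{U'>y,\ \ell(x\vee U)\ne a\}.$$

On $E\cap\{U'<y\}$ we have $L'=b\neq L$, so $C$ holds. Therefore every pair $(u,u')\in E\setminus C$ satisfies
$$u'>x\vee y\vee u,\qquad\ell(x\vee u)=a,\qquad\ell(u')\ne a.\tag{4}$$

Exchange the two entries of such a pair, an operation that preserves $P_0$. The resulting pair $(u',u)$ has $M=u'>M'$, so it lies outside $E$. It also has $L=\ell(u')\ne a$, so it lies in $C$ unless
$$u<y\quad\text{and}\quad\ell(u')=b.\tag{5}$$
If $a=b$, then (5) contradicts (4). If the labels are distinct, then (5) is impossible because $b$ belongs to an index in $S$. In either case the exchange maps $E\setminus C$ into $C\setminus E$, and $P_0(E)\le P_0(C)$. This proves part 3.

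Now suppose $a\ne b$. Define the disjoint sets
$$R=\{u:u<y,\ \ell(x\vee u)=a\},\qquad B=\{u:u>x\vee y,\ \ell(u)=b\},$$
and let $\rho=P_0(U\in R)$ and $\beta=P_0(U\in B)$. We make three observations.

- The pairs satisfying both (4) and (5) lie in $R\times B$, so they have probability at most $\rho\beta$.
- We have $B\times B\subseteq C\setminus E$, since there $U'>y$ and $L=L'=b\ne a$. This set contains none of the exchanged pairs, because (4) forces $u\notin B$.
- We have $R\times R\subseteq C$, since there $U'<y$ and $L=a\ne b$.

The first two observations give $P_0(C\setminus E)\ge P_0(E\setminus C)-\rho\beta+\beta^2$, that is,
$$P_0(E)\le P_0(C)+\rho\beta-\beta^2.\tag{6}$$
The last two give $P_0(C)\ge\rho^2+\beta^2$. By the AM–GM inequality, $2\rho\beta\le(\sqrt2-1)\rho^2+(\sqrt2+1)\beta^2$. Hence
$$\rho\beta-\beta^2\le\tfrac{\sqrt2-1}{2}(\rho^2+\beta^2)\le\tfrac{\sqrt2-1}{2}P_0(C).$$
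Substituting in (6) and averaging proves part 1.

Finally, $U\in B$ implies $L\ne a$, so $\rho\beta\le P_0(\hat L\ne L)$. With (6), this proves part 2. ∎

### A.2 Proof of Theorem 1

Fix $k$ and a history $\mathcal F$, and condition on it. Let $\Phi_n(\mathcal F)$ be the least expected number of $k$-mistakes in $n$ further iterations. By backward induction, a deterministic planner $\pi$ attains it. Let $p_z$ be the TS probabilities, and let $G(\mathcal F)$ be the probability that TS makes a mistake in the next iteration. Write $\mathcal F+z$ for the random history after selecting $z$.

We claim that for $n\ge1$,
$$G(\mathcal F)\le(1+\sqrt2)\Big(\Phi_n(\mathcal F)-\sum_zp_z\,\mathbb E\,\Phi_{n-1}(\mathcal F+z)\Big).\tag{7}$$

**Setting up Lemma 1.** For each frontier edge $z$, let $W_z$ consist of the observations on $z$ and its descendants. These are independent. Let the key $X_z$ be the best branch through $z$ together with its return, ordered by return and then by the tie-breaking rule. Let $\ell_z$ be the ancestor of $z$ at depth $k$, or $z$ itself if its depth is at most $k$.

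No label is a strict ancestor of another, since a label of depth less than $k$ is itself a frontier edge. So the optimal branch contains exactly one label, namely $L$. Selecting $z$ is a mistake exactly when $\ell_z\ne L$, and in that case selecting any descendant of $z$ is also a mistake. Since $p_z=P(I'=z)$, we have $G(\mathcal F)=P(L\ne L')$.

View $\pi$ as a decision tree that reads $W_z$ when it first selects $z$. Let $S$ be the set read during its $n$ iterations. Let $\hat L$ be the label of the frontier edge of $\mathcal F$ at or above its last selection.

**Deleting one iteration.** From $\mathcal F+z$ we construct a planner with budget $n-1$. It simulates $\pi$ from $\mathcal F$, withholding the observation just made. When $\pi$ first selects $z$, it supplies that observation without spending an iteration. It stops after $n-1$ real selections. These selections are legal, because revealing $z$ early removes no other edge from the frontier.

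The new planner makes the same selections as $\pi$ with one deleted. The deleted selection is the first selection of $z$ if $z\in S$, and the last selection otherwise. Therefore
$$\Phi_n(\mathcal F)-\mathbb E\,\Phi_{n-1}(\mathcal F+z)\ge P(z\in S,\ \ell_z\ne L)+P(z\notin S,\ \hat L\ne L).\tag{8}$$
Averaged with weights $p_z$, the right side is $P(C)$. Part 1 of Lemma 1 gives (7).

**Telescoping.** Apply (7) along a run of TS, with $n=T-t+1$ at iteration $t$. Taking expectations and using $\Phi_0=0$,
$$\mathrm{TS}_k(T)=\sum_{t=1}^T\mathbb E\,G(\mathcal F_t)\le(1+\sqrt2)\,\Phi_T(\mathcal F_1)=(1+\sqrt2)\,\mathrm{OPT}_k(T).$$
If the selection probabilities are within a factor $\lambda$ of $p_z$, the mistake probability is at most $\lambda G$, and the average of (8) is at least $P(C)/\lambda$. This gives the ratio $\lambda^2(1+\sqrt2)$.

**The cases with constant 2.** For $k=H$ the labels are distinct, and we use part 3 of Lemma 1.

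For $T=\infty$, note that $\Phi_n$ is nondecreasing in $n$. It is at most $|\mathcal Z|$, because a planner can reveal the whole tree and then repeat the optimal terminal edge. Let $\Phi_\infty$ be its limit. Deleting the last selection of $\pi$ shows that
$$P(\hat L\ne L)\le\Phi_n(\mathcal F)-\Phi_{n-1}(\mathcal F)\longrightarrow0.$$
Part 2 of Lemma 1 and (8) then give
$$G(\mathcal F)\le2\Big(\Phi_\infty(\mathcal F)-\sum_zp_z\,\mathbb E\,\Phi_\infty(\mathcal F+z)\Big).$$
Telescoping yields $\mathrm{TS}_k(\infty)\le2\Phi_\infty(\mathcal F_1)\le2\,\mathrm{OPT}_k(\infty)$.

Example 1 shows that $1+\sqrt2$ is sharp. Example 2 with $\kappa=1$ shows that $2$ is sharp in both special cases. ∎

### A.3 Proof of Corollary 1

For (a), the regret of every planner lies between $\Delta$ and $\kappa\Delta$ times its number of 1-mistakes.

For (b), run the given planner and, once it stops, select frontier edges under the action it names. This shows $\mathrm{OPT}_1(T)\le\bar T+\delta T$. Each mistake costs at most $2HR_{\max}$, which gives the regret bound.

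Finally, $e_t=\mathbb E[1-\max_aP(A^*=a\mid\mathcal F_t)]$ is nonincreasing in $t$ and is at most the probability of a mistake at iteration $t$. Hence $Te_{T+1}\le\mathrm{TS}_1(T)$. ∎

### A.4 Proof of Theorem 2

Almost surely, the partial sums along every corridor converge and the returns $\theta_z$ are distinct. We work on this event. Write $\Pi$ for the current posterior and $\tilde V_c$ for a posterior draw of $V_c$. A bounded number of iterations end inside the top $D$ levels, and these do not affect the asymptotics.

Fix a node $s$. Let $N_c(n)$ count how many of its first $n$ visits choose child $c$. Let $\pi_c(n)$ be the conditional probability that the next visit chooses $c$, and put $\Lambda_c(n)=\sum_{j<n}\pi_c(j)$.

We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15): almost surely, either $N_c$ and $\Lambda_c$ are both bounded, or both diverge and $N_c\sim\Lambda_c$.

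**Step 1: consistency.** Suppose $s$ is visited infinitely often and $c$ only finitely often. Then the posterior of $V_c$ is eventually a fixed law whose support is unbounded above. All corridor posteriors have bounded means and variances, so $\pi_c(n)$ is bounded away from zero. This contradicts Lévy's lemma.

Thus every node is visited infinitely often, and every posterior converges to a point mass at the true value. It follows that $N_{c^*}(n)\sim n$ at every node. The best corridor below $s$ therefore receives $(1-o(1))n$ of the visits to $s$. For every $\eta>0$ and all large $n$,
$$\Pi(\tilde V_{c^*}\le V_s-\eta)\le e^{-\eta^2n/4}.\tag{9}$$

**Step 2: the exponents.** For a node $c$ of height $0$, put $J_c(x)=(x-V_c)^2/2$ and $\varphi(j)=j$. For greater heights put $\varphi(j)=\log j$. Each $J_c$ is continuous, nondecreasing, finite and positive on $(V_c,\infty)$. We prove by induction on height that after $j$ visits to $c$,
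$$-\log\Pi(\tilde V_c>x)\sim J_c(x)\,\varphi(j)\qquad\text{for every }x>V_c.\tag{10}$$
At height $0$ this is the Gaussian tail estimate.

Assume (10) for the children of $s$, and let $c\ne c^*$. For $0<\eta<V_s-V_c$, consistency and (9) give
$$(1-o(1))\,\Pi(\tilde V_c>V_s+\eta)\le\pi_c(n)\le\Pi(\tilde V_c>V_s-\eta)+e^{-\eta^2n/4}.$$
The last term is negligible by (10), because $N_c(n)=o(n)$. Put $J=J_c(V_s)$. Letting $\eta\to0$ and using $N_c\sim\Lambda_c$, we obtain
$$\Lambda_c(n+1)-\Lambda_c(n)=\exp\big(-(J+o(1))\,\varphi(\Lambda_c(n))\big).$$

To solve this recursion, let $F_\alpha(y)=\int_1^ye^{\alpha\varphi(v)}\,dv$. The increments of $F_\alpha(\Lambda_c(n))$ are $\exp((\alpha-J+o(1))\varphi(\Lambda_c(n)))$. They tend to $0$ if $\alpha<J$ and to $\infty$ if $\alpha>J$. So for every small $\eta>0$, eventually
$$F_{J-\eta}(\Lambda_c(n))\le n\le F_{J+\eta}(\Lambda_c(n)).$$
Evaluating the integrals,
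$$\frac{\varphi(N_c(n))}{\log n}\longrightarrow\begin{cases}1/J&\text{if $c$ has height }0,\\1/(1+J)&\text{otherwise.}\end{cases}\tag{11}$$
For $c^*$, the corresponding limits are $\infty$ and $1$.

The tail $\Pi(\tilde V_s>x)$ lies between the maximum and the sum of the children's tails. Hence
$$\frac{-\log\Pi(\tilde V_s>x)}{\log n}\longrightarrow\min_c\Big\{J_c(x)\lim_n\frac{\varphi(N_c(n))}{\log n}\Big\}=J_s(x)$$
by (3). This completes the induction.

At the root, $\mathrm{Regret}(T)=\sum_{c\ne c^*}(V_{s_0}-V_c)N_c(T)$, so (11) gives the stated exponent.

TS chooses among all corridors by taking the largest of independent posterior draws. It is therefore covered by the argument for a single node of height $1$, and (11) gives $O(\log T)$ visits to each suboptimal corridor.

**Step 3: the range of the exponent.** We have $J_s\ge1/h$ at height $h\ge1$. This is clear for $h=1$. For $h\ge2$ and $x\ge V_s$, induction gives $J_{c^*}(x)\ge1/(h-1)$ and
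$$\frac{J_c(x)}{1+J_c(V_s)}\ge\frac{J_c(x)}{1+J_c(x)}\ge\frac1h.$$
So the exponent lies in $(0,1-1/D]$.

To approach the upper end, fix a path $c_0,\dots,c_D$, indexed by height. For every $\eta>0$, the following event has positive probability: $\theta_{c_0}<-1$, all other returns lie in $(0,\eta)$, and $V_{c_1}<\dots<V_{c_D}$. On this event, at $x=V_{s_0}$, (3) gives
$$J_{c_1}(x)\le(1+\eta)^2,\qquad J_{c_{h+1}}(x)\le\frac{J_{c_h}(x)}{1+1/h}.$$
Thus $J_{c_{D-1}}(V_{s_0})\le(1+\eta)^2/(D-1)$. For every $\gamma<1-1/D$, the exponent therefore exceeds $\gamma$ with positive probability. By Fatou's lemma, $\mathbb E[\mathrm{Regret}(T)]/T^\gamma\to\infty$.

**Step 4: the Bayesian upper bound.** At iteration $t$, let $m_z$ and $\sigma_z^2$ be the posterior mean and variance of $\theta_z$, and let $p_z$ be the posterior probability that corridor $z$ is best.

Forward sampling draws the root action from the posterior law of $A^*$, and the value of an action is at least the return of any corridor below it. So the conditional expected regret of the iteration is at most
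$$\sum_z\mathbb E\big[(\theta_z-m_z)\mathbf 1\{z\text{ is best}\}\mid\mathcal F_t\big]\le\sum_z\sigma_z\Big(p_z\sqrt{2\log T}+\frac1T\Big).$$
Here we used $\mathbb E(\xi-y)_+\le e^{-y^2/2}$ for a standard normal $\xi$ and $y\ge0$.

Let $q_z$ be the probability that the forward pass leads to $z$, continuing it hypothetically if it stops in the top levels. This is a product of $D$ posterior probabilities, each of an event implied by $z$ being best. Hence $q_z\ge p_z^D$, and Hölder's inequality gives
$$\mathbb E\sum_{t\le T}p_z\sigma_z\le T^{1-1/D}\Big(\mathbb E\sum_{t\le T}q_z\sigma_z^D\Big)^{1/D}\le T^{1-1/D}\Big(O(1)+\sum_{j\le T}j^{-D/2}\Big)^{1/D}.$$
Since $D\ge2$, the Bayesian regret is $O(T^{1-1/D}\log T)$. ∎

### A.5 Proof of Proposition 1

We show by induction on depth that the procedure arrives at state $s$ holding value $x$ with probability
$$P(s\text{ is on the optimal branch},\ V(s)=x).$$
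This holds at the root.

Given $V(s)=x$, whether $s$ is on the optimal branch is determined by the frontier subtrees outside $s$. This remains true with ties, because the lexicographic comparison between a branch through $s$ and a branch avoiding $s$ is decided above $s$. The outside subtrees are independent of those below $s$.

Hence, given that $s$ is on the optimal branch and $V(s)=x$, the next action is $a$ with probability
$$P(a\text{ is the first maximizer at }s\mid V(s)=x).$$
The values $Q(s,\cdot)$ are independent, so this probability is proportional to the weight in step 2. If $(s,a)$ is not on the frontier, its reward is known and the next state has value $x-r(s,a)$, which completes the induction. Summing over $x$ at each frontier edge gives (2). ∎
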